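# A trust region strategy with smoothed polynomial complexity for local Pareto points of nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonconvex unconstrained multiobjective problem is considered, for objectives with bounded first and second derivatives and Lipschitz continuous Hessians on a ball around the starting point. In the worst case, locating a local Pareto point takes a number of evaluations that is exponential in the dimension. It is proved that this number becomes polynomial when the objectives contain a Gaussian linear perturbation, of standard deviation $\sigma\le1$, whose value is hidden from the algorithm. With probability at least $1-\xi$, a randomized trust region algorithm either finds a point outside a prescribed radius that improves every objective, or certifies a strict local Pareto point of the perturbed problem that is no worse than the starting point in any objective. The cost of approximating this point within $\varepsilon$ is a polynomial in the dimension, the logarithm of the number of objectives, the radius, the derivative bound, $1/\sigma$ and $1/\xi$, plus $O(\log\log(1/\varepsilon))$ Newton steps. Neither convexity nor nondegeneracy is assumed. The result appears to be new for a single objective as well.

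**Keywords** Multiobjective optimization · Trust region · Newton method · Smoothed analysis · Local Pareto optimality

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m)^T,$$

where the objectives are smooth and need not be convex. The natural goal of a local method is a *local Pareto point*, near which no objective can be improved without worsening another. This point should also be at least as good as the starting point in every objective, which minimizing a weighted sum does not ensure.

Descent methods that need no weights were introduced in [13, 14]. Carrizo, Lotito and Maciel [8] carried the Newton method of [13] to nonconvex problems by means of a trust region. Their global analysis concerns critical points. Their local analysis is of Kantorovich type: if the Hessians are uniformly positive definite and Lipschitz continuous, and the first step is short, the iterates converge $q$-quadratically to a local Pareto point. This leaves open the question that joins the two parts. *How long must a globalization strategy run, on a nonconvex problem, before a theorem of Kantorovich type applies?*

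The complexity theory developed since then does not answer this question. It bounds the work needed to reach an approximately critical point [7, 15, 16], and the fast local rates in [16] rest on a further positive definiteness assumption. In the scalar case, trust region and noisy gradient methods reach approximate second order points [10, 18], but these may be far from every local minimizer. The difficulty is real. For quartic polynomials it is NP-hard both to recognize a local minimizer [20] and to decide whether one exists [1].

On the other hand, almost every linear perturbation of a smooth function has only nondegenerate critical points; see [23] for the constrained version of this fact. Bounds on the conditioning of all these points follow from the quantitative Sard theorem [24], but they deteriorate exponentially with $n$. Goyens and Royer [17] obtain a trust region complexity that is doubly logarithmic in the accuracy, in terms of the constants of a strict saddle property. Example 2 below shows that such constants can stay exponentially small under *every* small linear perturbation.

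In this work we answer the question in the smoothed model of Spielman and Teng [22]. An arbitrary problem receives a small Gaussian linear perturbation, and the algorithm must solve the resulting problem, to an accuracy that may be far below the size of the perturbation. Suppose that the first and second derivatives are bounded, and the Hessians are Lipschitz continuous, on a ball around the starting point. We prove that, with probability at least $1-\xi$, polynomially many trust region iterations either certify a strict local Pareto point no worse than the starting point, or show that the level set extends beyond a prescribed radius. A certified point is either the starting point itself or the limit of a $q$-quadratically convergent Newton sequence. The precise statement is Theorem 3.

The algorithm adds to the objectives a linear term that follows a slow random walk and vanishes at a randomly chosen last iteration. Whenever the Kantorovich test fails, the next move of the walk gives the trust region step an expected decrease of a fixed size. A martingale argument bounds the total decrease, so the test holds at most iterations. Finally, the randomness of the data makes the last iteration statistically almost indistinguishable from a typical one.

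Smoothed polynomial bounds are known for several structured problems, among them binary optimization [4], local maximum cuts of complete graphs [2] and low rank semidefinite programming [9]. The closest in purpose are the homotopy methods for Smale's 17th problem [5, 6], which reach a point of quadratic convergence for a complex polynomial system. Their paths avoid singular systems, which have real codimension two, whereas a real local minimizer can vanish along a path. Two of our tools come from online learning: comparing a perturbation with a small translate of itself [19], and perturbing by a random walk [12]. We know of no earlier smoothed polynomial bound for finding a local minimizer of a general smooth function.

Section 2 states the assumptions, the subproblem and the optimality test. Section 3 presents the algorithm. The global analysis is in Section 4, and Section 5 contains the local analysis and the total complexity. Section 6 gives some conclusions.

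## 2 The subproblem and the optimality test

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean or the spectral norm. A point $x^*$ is a *strict local Pareto point* if it has a neighborhood in which $F(x)\le F(x^*)$ only for $x=x^*$. For $m=1$ this is a strict local minimizer.

We place the starting point at the origin and subtract constants so that $F(0)=0$. The following assumptions hold throughout.

**(A1)** $f_j(x)=\bar f_j(x)+a^Tx$ for $j=1,\dots,m$, where the functions $\bar f_j$ are fixed, $a\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma\le1$.

**(A2)** There are $M,R\ge1$ such that each $\bar f_j$ is of class $\mathcal C^2$ near the ball $B=\{x:\|x\|\le2R\}$ and, for $x,y\in B$,

$$\|\nabla\bar f_j(x)\|\le M,\qquad\|\nabla^2\bar f_j(x)\|\le M,\qquad\|\nabla^2\bar f_j(x)-\nabla^2\bar f_j(y)\|\le M\|x-y\|.$$

An *evaluation* returns $F$ and its first and second derivatives at one point. The algorithm knows $M$, $R$ and $\sigma$, but has no access to $a$ or to the functions $\bar f_j$. Arithmetic is exact. Independent perturbations of the objectives are treated in Remark 4.

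Two scalar examples show what has to be overcome. They apply to any $m$ by repeating the objective. The first uses a hiding argument in the manner of [21], and shows that the perturbation cannot be dispensed with.

*Example 1* Let $n\ge2$. Let $\chi$ be smooth, zero on $(-\infty,\frac12]$ and strictly increasing on $[\frac12,1]$, with $\chi(1)=1$. For a unit vector $u$, put $f_u(0)=0$ and

$$f_u(x)=\|x\|^4\bigl(1-2\chi(u^Tx/\|x\|)\bigr)+\|x\|^6.$$

The set $\{f_u\le0\}$ lies in the unit ball. Since $f_u$ is a fixed function of $\|x\|$ and $u^Tx$, and its first term is homogeneous of degree four, (A2) holds with $R=1$ and an absolute constant $M$.

The origin is not a local minimizer. At any other local minimizer the radial derivative vanishes, so $\chi>\frac12$. The point is then a positive multiple of $u$, since otherwise a rotation towards $u$ decreases $f_u$. Thus the only local minimizer is $\sqrt{2/3}\,u$.

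Run any randomized algorithm for $K$ evaluations on $\|x\|^4+\|x\|^6$, and draw $u$ uniformly. A given point lies in the cone $u^Tx>\|x\|/2$ with probability at most $e^{-n/8}$ [3, Lemma 2.2]. If the queries and the output all avoid this cone, the run on $f_u$ is the same. Hence, for some $u$, the output lies within $\frac12$ of the minimizer with probability at most $(K+1)e^{-n/8}$.

The second example shows that the perturbation does not make the usual stopping tests reliable.

*Example 2* Let $p=n-1\ge3$. Now let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,-\frac12]$ and one on $[\frac12,\infty)$. Put

$$\bar f(u,y)=\sum_{i=1}^p(u_i^2-1)^2+\frac{y^3}3+\frac{y^4}4+y\Bigl(\sum_{i=1}^p2^{-i}\chi(u_i)-\frac12\Bigr),$$

and add any linear term with $\|a\|_\infty\le\frac14$. The function $(u_i^2-1)^2+a_iu_i$ has a nondegenerate minimizer within $0.1$ of each of $\pm1$. We can choose among these minimizers so that

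$$c=\sum_i2^{-i}\chi(u_i)-\tfrac12+a_n\in(0,2^{-p}].$$

At $(u,0)$ the perturbed function has a gradient of norm $c\le2^{-p}$ and a positive semidefinite, singular Hessian. Yet it has no critical point within distance $0.4$, because there its derivative in $y$ equals $y^2+y^3+c>0$.

The subproblem of [8] minimizes a maximum of models. We use instead the model of the classical soft maximum

$$\varphi(x)=\tau\log\sum_{j=1}^me^{f_j(x)/\tau},\qquad0<\tau\le1.$$

The parameter $\tau$ does not have to tend to zero. By part (a) of the next lemma, a strict local minimizer of $\varphi$ is a strict local Pareto point for every value of $\tau$.

**Lemma 1** *Let $\bar\varphi$ be the soft maximum of $\bar f_1,\dots,\bar f_m$. Then:*

(a) *$\max_jf_j\le\varphi\le\max_jf_j+\tau\log m$, and $\varphi(x)-\varphi(y)\le\max_j\bigl(f_j(x)-f_j(y)\bigr)$.*

(b) *$\varphi(x)=\bar\varphi(x)+a^Tx$.*

(c) *$\nabla^2\varphi$ is Lipschitz continuous on $B$ with constant $L=15M^3/\tau^2$.*

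*Proof* Parts (a) and (b) hold because the soft maximum is increasing in each $f_j$ and commutes with the addition of a common term.

For (c), let $\lambda_j=e^{(f_j-\varphi)/\tau}$, so that $\sum_j\lambda_j=1$. Let $d_{ij}=\nabla f_i-\nabla f_j=\nabla\bar f_i-\nabla\bar f_j$. Differentiation gives

$$\nabla\lambda_i=\frac{\lambda_i}\tau\sum_j\lambda_jd_{ij},\qquad\nabla^2\varphi=\sum_j\lambda_j\nabla^2f_j+\frac1{2\tau}\sum_{i,j}\lambda_i\lambda_jd_{ij}d_{ij}^T.\tag{1}$$

Each $d_{ij}$ is bounded by $2M$ and is $2M$-Lipschitz. Hence $\lambda$ is $(2M/\tau)$-Lipschitz as a map into $\ell_1$. The two terms of $\nabla^2\varphi$ therefore have Lipschitz constants $M+2M^2/\tau$ and $8M^3/\tau^2+4M^2/\tau$. Their sum is at most $L$. □

Let $h$ be the sum of $\varphi$ and a linear function. The subproblem for $h$ at $x$ is the ordinary trust region problem

$$\min_{\|s\|\le\Delta}\ q(s)=\nabla h(x)^Ts+\tfrac12s^T\nabla^2\varphi(x)s.\tag{2}$$

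We say that $x$ *passes the test for $h$* if

$$\nabla^2\varphi(x)\succeq4L\Delta I\qquad\text{and}\qquad\|\nabla^2\varphi(x)^{-1}\nabla h(x)\|\le\Delta.\tag{3}$$

That is, the model is sufficiently convex and the Newton step lies in the trust region. The test uses derivatives at $x$ only.

## 3 The trust region algorithm

The algorithm takes a failure tolerance $\xi\in(0,1)$ and a criticality threshold $\omega\in(0,1]$, both chosen independently of $a$. The other parameters are

$$\tau=\frac{\omega^2}{4M(1+\log m)},\qquad L=\frac{15M^3}{\tau^2},\qquad\eta=\frac{\xi\omega^2}{100MR},\qquad\beta=\min\Bigl\{\eta,\frac{\xi\sigma}4\Bigr\},\tag{4}$$

$$K=\Bigl\lceil\Bigl(\frac{448MR}\xi\Bigr)^4\frac{n^5L^2}{(\beta\eta)^3}\Bigr\rceil,\qquad\theta=\frac\eta{\beta K},\qquad\delta=\sqrt{\frac{\beta\eta}{nK}},\qquad\Delta=\sqrt{\frac\delta{5L}}.\tag{5}$$

Here $K$ bounds the number of iterations, $\delta$ is the step size of the walk, and $\beta$ bounds its typical distance from the origin. Note that $\theta\le1$ and $\Delta\le\frac12$.

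**Algorithm 1**

1. If $0$ is an interior point of $\operatorname{conv}\{\nabla f_1(0),\dots,\nabla f_m(0)\}$, return the origin (*outcome I*).

2. Draw, independently, $N$ uniform on $\{0,\dots,K-1\}$ and $\zeta_1,\dots,\zeta_K\sim\mathcal N(0,I)$. Set
$$w_0=0,\qquad w_{k+1}=(1-\theta)w_k+\delta\zeta_{k+1},\qquad\varphi_k(x)=\varphi(x)+(w_k-w_N)^Tx.$$

3. Let $v$ be the element of least norm in $\operatorname{conv}\{\nabla f_j(0)-w_N:j=1,\dots,m\}$. If $\|v\|<\omega$, report failure. Otherwise set $x_0=-\omega v/(M\|v\|)$ and $k=0$.

4. While $k<N$ and $\|x_k\|\le R$:
   - Find a feasible $s_k$ whose value is within $L\Delta^3/2$ of the minimum of (2), for $h=\varphi_{k+1}$ and $x=x_k$.
   - If $\varphi_{k+1}(x_k+s_k)<\varphi_{k+1}(x_k)$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
   - Set $k\leftarrow k+1$.

5. If $\varphi(x_k)<0$, $\|x_k\|\le R$ and $x_k$ passes the test for $\varphi$, return $x_k$ (*outcome II*). If $\varphi(x_k)<0$ and $\|x_k\|>R$, return $x_k$ (*outcome III*). In all other cases report failure.

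Step 3 is a steepest descent step in the sense of [14]. The steps $s_k$ may be computed by any fixed measurable rule applied to the data of (2), for instance by the methods in [10, Chapter 7]. A run uses at most $K+1$ evaluations, all in $B$. Since $\varphi_N=\varphi$, the iteration that produces $x_N$ works on the given problem.

*Remark 1* In outcome I there is $\rho>0$ with $\max_j\nabla f_j(0)^Ts\ge\rho\|s\|$ for all $s$. Then $\max_jf_j(s)\ge\rho\|s\|-M\|s\|^2/2$ on $B$, so the origin is a strict local Pareto point. In outcome III, Lemma 1(a) gives $F(x_k)<F(0)$. This outcome is therefore impossible if the level set $\{x:F(x)\le F(0)\}$ lies in the ball of radius $R$. Outcome II is the subject of Section 5.

## 4 Global convergence analysis

The scalar theory compares each step with the Cauchy step, whose decrease vanishes at a critical point. The next lemma replaces that comparison. It gives a fixed expected decrease at every point that fails the test, including a degenerate local minimizer.

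**Lemma 2** *Let $h$ be the sum of $\varphi$ and a fixed linear function, and let $x$, with $\|x\|\le R$, fail the test for $h$. Let $h_+(y)=h(y)+\delta\zeta^Ty$ with $\zeta\sim\mathcal N(0,I)$. If $x_+$ is obtained from $x$ by one iteration of step 4 applied to $h_+$, then*

$$\mathbb E_\zeta\bigl[h_+(x)-h_+(x_+)\bigr]\ge L\Delta^3.$$

*Proof* Write $g=\nabla h(x)$ and $H=\nabla^2\varphi(x)$. The model of $h_+$ is $q(s)=(g+\delta\zeta)^Ts+\frac12s^THs$. Let $q^*$ be its minimum over the trust region. The error of the model is at most $L\Delta^3/6$, and that of the solver is at most $L\Delta^3/2$. So, whether or not the step is accepted,

$$h_+(x)-h_+(x_+)\ge-q^*-\tfrac23L\Delta^3.$$

It suffices to show that $\mathbb E[-q^*]\ge\frac53L\Delta^3$.

Suppose first that $u^THu<4L\Delta$ for some unit vector $u$. The better of the two steps $\pm\Delta u$ gives

$$-q^*\ge\Delta\,|u^Tg+\delta u^T\zeta|-2L\Delta^3.$$

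By symmetry and convexity, $\mathbb E|u^Tg+\delta u^T\zeta|\ge\delta\sqrt{2/\pi}$. Since $\delta=5L\Delta^2$, we obtain $\mathbb E[-q^*]\ge(5\sqrt{2/\pi}-2)L\Delta^3\ge1.9L\Delta^3$.

Otherwise $H\succeq4L\Delta I$, and the Newton step $p=-H^{-1}g$ has $\|p\|>\Delta$. For $s=\Delta p/\|p\|$,

$$\mathbb E\,q^*\le\mathbb E\,q(s)=\Bigl(\frac12-\frac{\|p\|}\Delta\Bigr)s^THs\le-2L\Delta^3.\qquad\square$$

Lemma 2 cannot be applied directly to the algorithm, because the iterates depend on the future of the walk through $w_N$. A change of measure removes this dependence. Put

$$b=a-w_N,\qquad C=\operatorname{conv}\{\nabla\bar f_1(0),\dots,\nabla\bar f_m(0)\}.$$

Then $v$ is the element of least norm in $C+b$, and Lemma 1(b) gives

$$\varphi_k(x)=\bar\varphi(x)+(b+w_k)^Tx.\tag{6}$$

Hence steps 3 to 5 are determined by $(b,\zeta,N)$, where $\zeta=(\zeta_1,\dots,\zeta_K)$. Let $\mathbb P$ be the actual law of this triple. Let $\mathbb Q$ be the law under which $(\zeta,N)$ has the same distribution, while $b\sim\mathcal N(0,\sigma^2I)$ is independent of $(\zeta,N)$.

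Let $\mathcal F_k$ be generated by $b,N,\zeta_1,\dots,\zeta_k$. Under $\mathbb Q$, the vector $\zeta_{k+1}$ is independent of $\mathcal F_k$.

**Lemma 3** *The following statements hold.*

(a) *Under both laws, $\mathbb E\|w_k\|\le\beta$ for all $k$, and $\mathbb E\|w_N\|\le\beta$.*

(b) *$\mathbb P(E)\le\mathbb Q(E)+\xi/4$ for every event $E$.*

(c) *If $U_0,\dots,U_{K-1}$ are matrices of the same size, with $U_k$ being $\mathcal F_k$-measurable and $\|U_k\|\le1$, then*

$$\mathbb E_{\mathbb Q}\Bigl\|\sum_{k<K}U_k(w_{k+1}-w_k)\Bigr\|\le2\eta.$$

*Proof* We have $\mathbb E\|w_k\|^2\le n\delta^2\sum_{i\ge0}(1-\theta)^{2i}\le n\delta^2/\theta=\beta^2$. Since $N$ is independent of $\zeta$, this proves (a).

Given $(\zeta,N)$, the vector $b$ has law $\mathcal N(-w_N,\sigma^2I)$ under $\mathbb P$ and $\mathcal N(0,\sigma^2I)$ under $\mathbb Q$. The total variation distance between these laws is at most $\|w_N\|/\sigma$. Its mean is at most $\beta/\sigma\le\xi/4$, which proves (b).

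The sum in (c) equals $\delta\sum_kU_k\zeta_{k+1}-\theta\sum_kU_kw_k$. The first part is a sum of martingale differences, so its second moment is at most $nK\delta^2=\beta\eta\le\eta^2$. By (a), the expected norm of the second part is at most $K\theta\beta=\eta$. □

For the analysis we ignore step 1 and continue the iteration beyond $N$. Let $A=\{\|v\|\ge\omega\}$. On $A$, iterate until the index

$$T=\min\bigl(\{k:\|x_k\|>R\}\cup\{K\}\bigr).$$

Outside $A$, set $T=0$. By (6), the iterate $x_k$ and the event $\{k<T\}$ are functions of $b,\zeta_1,\dots,\zeta_k$ alone. In particular, under $\mathbb Q$ they are independent of $N$. Step 4 of the algorithm ends at the index $t=\min\{N,T\}$.

On $A$, the minimality of $v$ gives $(\nabla\bar f_j(0)+b)^Tv\ge\|v\|^2$ for all $j$. Since $\|x_0\|=\omega/M\le R$, it follows that

$$\bar f_j(x_0)+b^Tx_0\le-\frac{\omega^2}M+\frac M2\|x_0\|^2=-\frac{\omega^2}{2M}.$$

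By Lemma 1(a) and the choice of $\tau$,

$$\varphi_0(x_0)\le-\frac{\omega^2}{4M}.\tag{7}$$

For $k<T$, let $D_k=\varphi_{k+1}(x_k)-\varphi_{k+1}(x_{k+1})\ge0$ be the actual reduction. We have $\varphi_{k+1}(x_k)-\varphi_k(x_k)=x_k^T(w_{k+1}-w_k)$. Summing, we obtain on $A$, for every $l\le T$,

$$\varphi_l(x_l)=\varphi_0(x_0)+S_l-\sum_{k<l}D_k,\qquad S_l=\sum_{k<l}x_k^T(w_{k+1}-w_k).\tag{8}$$

This identity has two consequences. The first is that the test rarely fails.

**Lemma 4** *Let $E_1$ be the event that $N<T$ and $x_N$ fails the test for $\varphi_N$. Then $\mathbb Q(E_1)\le\xi/4$.*

*Proof* On $A$ we have $\|x_T\|\le R+\Delta\le2R$. Also $\bar\varphi(x)\ge\bar f_1(x)\ge-M\|x\|$ on $B$. Thus (6), (7) and (8) give

$$\sum_{k<T}D_k\le|S_T|+2R\bigl(M+\|b\|+\|w_T\|\bigr),$$

and this inequality is trivial outside $A$. Apply Lemma 3(c), first with $U_k=\mathbf 1_{\{k<T\}}x_k^T/R$ and then with $U_k=\mathbf 1_{\{k<T\}}I$. We get

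$$\mathbb E_{\mathbb Q}\sum_{k<T}D_k\le2R\eta+2R(M+\sqrt n+2\eta)\le10MR\sqrt n.$$

Let $G_k\in\mathcal F_k$ be the event that $k<T$ and $x_k$ fails the test for $\varphi_k$. Given $\mathcal F_k$, the function $\varphi_{k+1}$ equals $\tilde\varphi_k(x)+\delta\zeta_{k+1}^Tx$, where $\tilde\varphi_k(x)=\varphi_k(x)-\theta w_k^Tx$.

The drift term $-\theta w_k^Tx$ changes the model by at most $\theta\|w_k\|\Delta$ on the trust region, and so changes its minimum $q^*$ by at most that amount. The estimates of $q^*$ in the proof of Lemma 2, with $h=\varphi_k$, therefore give

$$\mathbb E_{\mathbb Q}[D_k\mid\mathcal F_k]\ge L\Delta^3-\theta\Delta\|w_k\|\qquad\text{on }G_k.$$

By Lemma 3(a), the last term contributes at most $K\theta\beta\Delta\le\eta$ in total. Since $\eta\le1/100$, we obtain

$$L\Delta^3\sum_{k<K}\mathbb Q(G_k)\le\eta+2R\eta+2R(M+\sqrt n+2\eta)\le10MR\sqrt n.$$

Under $\mathbb Q$, the index $N$ is uniform and independent of the events $G_k$. Using (5), we conclude that

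$$\mathbb Q(E_1)=\frac1K\sum_{k<K}\mathbb Q(G_k)\le\frac{10MR\sqrt n}{KL\Delta^3}=\frac{10\cdot5^{3/2}MR\,n^{5/4}L^{1/2}}{(\beta\eta)^{3/4}K^{1/4}}\le\frac\xi4.\qquad\square$$

The second consequence is that the walk rarely undoes the initial decrease.

**Lemma 5** *Let $E_2$ be the event that $A$ holds and $\varphi_N(x_t)\ge0$. Then $\mathbb Q(E_2)\le24\xi/100$.*

*Proof* On $A$, relations (7) and (8) give

$$\varphi_N(x_t)=\varphi_t(x_t)+(w_N-w_t)^Tx_t\le-\frac{\omega^2}{4M}+|S_t|+2R\|w_N-w_t\|.$$

Apply Lemma 3(c) with $U_k=\mathbf 1_{\{k<t\}}x_k^T/R$ and with $U_k=\mathbf 1_{\{t\le k<N\}}I$. The last two terms have total expectation at most $6R\eta$. By Markov's inequality, $\mathbb Q(E_2)\le24MR\eta/\omega^2=24\xi/100$. □

It remains to control step 3. For this we define

$$\pi(\omega)=\mathbb P\bigl(-a\notin\operatorname{int}C,\ \operatorname{dist}(-a,C)<2\omega\bigr).$$

The next estimate is a standard property of Gaussian measure, and we include a proof.

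**Lemma 6** *We have $\pi(\omega)\le2\omega\sqrt n/\sigma$.*

*Proof* Let $d(z)=\operatorname{dist}(z,C)$ and consider the Moreau envelope

$$e(z)=\min_u\bigl\{2\omega\,d(u)+\tfrac12\|z-u\|^2\bigr\}.$$

It is convex, its gradient is Lipschitz continuous and bounded by $2\omega$, and $e=d^2/2$ where $d\le2\omega$. Its Hessian exists almost everywhere and is positive semidefinite.

Where $0<d(z)<2\omega$, the second derivative of $e$ along the ray from the projection of $z$ through $z$ equals one. So $\operatorname{tr}\nabla^2e\ge1$ almost everywhere on this set. For $z=-a$, Gaussian integration by parts gives

$$\mathbb P\bigl(0<d(z)<2\omega\bigr)\le\mathbb E\operatorname{tr}\nabla^2e(z)=\sigma^{-2}\,\mathbb E\,z^T\nabla e(z)\le2\omega\sqrt n/\sigma.$$

The boundary of the convex set $C$ has measure zero, and the result follows. □

**Theorem 1** *Assume (A1) and (A2). The probability, over $a$ and the draws in step 2, that Algorithm 1 reports failure is at most $\pi(\omega)+3\xi/4$. In particular, it is at most $\xi$ if $\omega=\xi\sigma/(8\sqrt n)$.*

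*Proof* Step 1 stops exactly when $-a\in\operatorname{int}C$. Moreover,

$$\|v\|=\operatorname{dist}(-b,C)\ge\operatorname{dist}(-a,C)-\|w_N\|.$$

So a failure in step 3 has probability at most

$$\pi(\omega)+\mathbb P(\|w_N\|>\omega)\le\pi(\omega)+\beta/\omega\le\pi(\omega)+\xi/100.$$

Now consider step 5, and recall that $\varphi_N=\varphi$. If $E_2$ does not occur, then $\varphi(x_t)<0$. If in addition $T\le N$, then $\|x_t\|>R$ and outcome III results. If $N<T$ and $E_1$ does not occur, outcome II results. A failure in step 5 therefore implies $E_1\cup E_2$. By Lemmas 3(b), 4 and 5,

$$\mathbb P(E_1\cup E_2)\le\frac\xi4+\frac\xi4+\frac{24\xi}{100}.$$

Adding the two bounds proves the first claim. The second follows from Lemma 6. □

## 5 Local convergence analysis and total complexity

The next result is deterministic. Like Theorem 3 of [8], it deduces the existence of a Pareto point from information at a single iterate. The Newton estimates in its proof are the classical ones [11].

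**Theorem 2** *Let $x$ be returned in outcome II. Then the Newton sequence*

$$z_0=x,\qquad z_{i+1}=z_i-\nabla^2\varphi(z_i)^{-1}\nabla\varphi(z_i)$$

*is well defined and converges to a point $x^*$ such that:*

(i) *$\|z_{i+1}-x^*\|\le\|z_i-x^*\|^2/(4\Delta)$ and $\|z_i-x^*\|\le4\Delta\,3^{-2^i}$ for all $i\ge0$.*

(ii) *$\max_j\bigl(f_j(y)-f_j(x^*)\bigr)\ge L\Delta\|y-x^*\|^2$ whenever $\|y-x^*\|\le2\Delta/3$. In particular, $x^*$ is a strict local Pareto point.*

(iii) *$F(x^*)<F(0)$.*

*Proof* The ball $V=\{y:\|y-x\|\le2\Delta\}$ lies in $B$. By (3) and Lemma 1(c), we have $\nabla^2\varphi\succeq2L\Delta I$ on $V$.

Let $p_i=z_{i+1}-z_i$. We show by induction that $\|p_i\|\le4^{-i}\Delta$. For $i=0$ this is (3). If it holds up to $i$, then $z_0,\dots,z_{i+1}$ lie within $4\Delta/3$ of $x$, and $\|\nabla\varphi(z_{i+1})\|\le L\|p_i\|^2/2$. Therefore

$$\|p_{i+1}\|\le\frac{\|p_i\|^2}{4\Delta}\le\frac{\|p_i\|}4.$$

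The sequence thus converges to some $x^*$ with $\|x^*-x\|\le4\Delta/3$ and $\nabla\varphi(x^*)=0$. Furthermore,

$$\|z_{i+1}-x^*\|\le\frac{\|\nabla\varphi(x^*)-\nabla\varphi(z_i)-\nabla^2\varphi(z_i)(x^*-z_i)\|}{2L\Delta}\le\frac{\|z_i-x^*\|^2}{4\Delta},$$

which proves (i).

Strong convexity gives $\varphi(y)\ge\varphi(x^*)+L\Delta\|y-x^*\|^2$ on $V$. By Lemma 1(a), this implies (ii), and also $\max_jf_j(x^*)\le\varphi(x^*)\le\varphi(x)<0$, which is (iii). □

*Remark 2* Because of the second term of $\nabla^2\varphi$ in (1), no weighted sum of the objectives needs to be convex near $x^*$. For instance, $f_{1,2}(x)=\pm x-x^2$ gives $\varphi''(0)=1/\tau-2$. The test can therefore hold on nonconvex parts of the Pareto front.

Combining the global and the local analyses gives the main result. Let

$$\Pi=M^{20}R^{10}n^{15}(1+\log m)^4\sigma^{-20}.$$

**Theorem 3** *Assume (A1) and (A2), and run Algorithm 1 with $\xi\in(0,1)$ and $\omega=\xi\sigma/(8\sqrt n)$. The run uses at most $c\,\Pi\,\xi^{-30}$ evaluations, where $c$ is an absolute constant. With probability at least $1-\xi$, it does one of the following.*

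(a) *It certifies a strict local Pareto point $x^*$ of $F$ with $F(x^*)\le F(0)$. For every $\varepsilon\in(0,\frac12]$, at most $\lceil\log_2\log_2(2/\varepsilon)\rceil$ further Newton steps give a point within distance $\varepsilon$ of $x^*$.*

(b) *It returns a point $x$ with $\|x\|>R$ and $F(x)<F(0)$.*

*Otherwise it reports failure. Case (b) cannot occur when the level set $\{x:F(x)\le F(0)\}$ lies in the ball of radius $R$.*

*Proof* For this value of $\omega$ we have $\beta=\eta$ and $L=240M^5(1+\log m)^2/\omega^4$. Substitution in (5) gives

$$K=O\bigl(M^{20}R^{10}n^5(1+\log m)^4\xi^{-10}\omega^{-20}\bigr)=O(\Pi\,\xi^{-30}).$$

The probability is bounded by Theorem 1. By Remark 1, outcome I gives (a) with $x^*=0$, and outcome III gives (b). Outcome II gives (a) by Theorem 2, since $4\Delta\le2$. □

A failure is always detected, so the algorithm can be restarted.

**Corollary 1** *Assume (A1) and (A2). On the same problem, run the algorithm of Theorem 3 with $\xi=2^{-1},2^{-2},\dots$, until a run does not fail. This procedure ends almost surely in case (a) or (b). For an absolute constant $c'$, its total number of evaluations $\mathcal K$ satisfies*

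$$\mathbb P\bigl(\mathcal K>c'\,\Pi\,\xi^{-30}\bigr)\le\xi\qquad\text{for all }\xi\in(0,1).$$

*Proof* The probability that the first $i$ runs all fail is at most the probability that the $i$th run fails, which is at most $2^{-i}$. The first $i$ runs use at most $2c\,\Pi\,2^{30i}$ evaluations. It suffices to take $i=\lceil\log_2(1/\xi)\rceil$. □

A tail bound of this form is the notion of polynomial smoothed complexity used in [4].

*Remark 3* Most of the exponent of $\sigma$ is the price of a starting point that may be almost critical. Suppose that $\operatorname{dist}(0,C)\ge4\omega$ for a known $\omega\in(0,1]$, and use this value in the algorithm. Then

$$\pi(\omega)\le\mathbb P(\|a\|>2\omega)\le\frac{\sigma\sqrt n}{2\omega}.$$

By Theorem 1, the failure probability is at most $\xi$ once $\sigma\le\xi\omega/(2\sqrt n)$. With the other data fixed, (4) and (5) give $K=O(\sigma^{-3})$ as $\sigma\to0$.

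*Remark 4* Suppose that each objective receives its own perturbation $a_j^Tx$, with independent $a_j\sim\mathcal N(0,\sigma^2I)$. Their mean $a$ has law $\mathcal N(0,\sigma^2I/m)$ and is independent of the differences $a_j-a$. We condition on these differences and absorb them into the functions $\bar f_j$. By Markov's inequality, their norms are all at most $\sqrt{mn/\xi}$ with probability at least $1-\xi$. So, with $\sigma/\sqrt m$ and $M+\sqrt{mn/\xi}$ in place of $\sigma$ and $M$, conclusion (a) or (b) of Theorem 3 holds with probability at least $1-2\xi$.

*Remark 5* For $m=1$ we have $\varphi=f_1$, and case (a) yields a local minimizer with positive definite Hessian. For polynomial objectives of fixed degree with bounded coefficients, $M$ can be taken polynomial in $n$ and $R$. The result thus covers quartic polynomials, for which local optimality is intractable in the worst case [1, 20].

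## 6 Conclusions

Under (A1) and (A2), the global phase of a trust region strategy for nonconvex multiobjective problems has been bounded by a polynomial, with any prescribed probability. Unless the level set extends beyond the given radius, this phase ends with a certificate for a strict local Pareto point that is no worse than the starting point. Further accuracy then costs a doubly logarithmic number of Newton steps. Without the perturbation, the same task requires exponentially many evaluations. With it, the problem may still have badly degenerate regions, but the algorithm is unlikely to stop in one of them.

The guarantee concerns the perturbed problem, and it bounds the tail of the cost and not its expectation. The exponents are large, and we do not claim that they are optimal or that the parameters (4) and (5) are practical. The intermediate iterates need not decrease every objective, and the analysis does not apply to the algorithm of [8] as it stands.

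Two questions remain. One is the optimal dependence on $\sigma$. The other is the extension to inequality constraints, where a weakly active constraint need not produce the decrease on which Lemma 2 rests.

## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* **195**, 783–792 (2022)
2. Angel, O., Bubeck, S., Peres, Y., Wei, F.: Local max-cut in smoothed polynomial time. In: *Proc. 49th ACM Symposium on Theory of Computing* (2017)
3. Ball, K.: An elementary introduction to modern convex geometry. In: *Flavors of Geometry*, pp. 1–58. Cambridge University Press, Cambridge (1997)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**, 855–881 (2006)
5. Beltrán, C., Pardo, L.M.: Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.* **11**, 95–129 (2011)
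6. Bürgisser, P., Cucker, F.: On a problem posed by Steve Smale. *Ann. Math.* **174**, 1785–1836 (2011)
7. Calderón, L., Diniz-Ehrhardt, M.A., Martínez, J.M.: On high-order model regularization for multiobjective optimization. *Optim. Methods Softw.* **37**, 175–191 (2022)
8. Carrizo, G.A., Lotito, P.A., Maciel, M.C.: Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem. *Math. Program.* **159**, 339–369 (2016)
9. Cifuentes, D., Moitra, A.: Polynomial time guarantees for the Burer–Monteiro method. In: *Advances in Neural Information Processing Systems* **35** (2022)
10. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: *Trust-Region Methods*. SIAM, Philadelphia (2000)
11. Dennis, J.E., Schnabel, R.B.: *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall, Englewood Cliffs (1983)
12. Devroye, L., Lugosi, G., Neu, G.: Prediction by random-walk perturbation. In: *Proc. 26th Conference on Learning Theory* (2013)
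13. Fliege, J., Graña Drummond, L.M., Svaiter, B.F.: Newton's method for multiobjective optimization. *SIAM J. Optim.* **20**, 602–626 (2009)
14. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **51**, 479–494 (2000)
15. Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* **34**, 949–959 (2019)
16. Gonçalves, D.S., Gonçalves, M.L.N., Melo, J.G.: A cubic regularization method for multiobjective optimization. arXiv:2506.08181 (2025)
17. Goyens, F., Royer, C.W.: Riemannian trust-region methods for strict saddle functions with complexity guarantees. arXiv:2402.07614 (2024)
18. Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., Jordan, M.I.: How to escape saddle points efficiently. In: *Proc. 34th International Conference on Machine Learning* (2017)
19. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* **71**, 291–307 (2005)
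20. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* **39**, 117–129 (1987)
21. Nemirovski, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
22. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**, 385–463 (2004)
23. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4**, 425–430 (1979)
24. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **264**, 495–515 (1983)
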